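# Spurious Local Optima in Sparse Blind Deconvolution with Generic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-and-sparse blind deconvolution asks for a short kernel, given its convolution with a long sparse signal. Zhang, Kuo and Wright posed this as a preconditioned $\ell^4$ problem on the sphere. They proved that in a certain region every local minimum lies near a shift truncation of the kernel, and their experiments suggested that this holds on the whole sphere. We show that it fails, even for generic kernels. Let the kernel be uniform on $\mathbb S^{k-1}$, fix $D>0$, and let $k\to\infty$ along a suitable set of natural density one. With probability tending to one, (i) the population objective has at least $k^D$ separated local minima whose correlation with every shift truncation is at most $k^{-1/10}$, and (ii) such minima persist in the finite sample objective for Bernoulli–Gaussian signals of rate $\theta\in[1/k,1-1/k]$ and length $m\ge k^{40}$. The minima come from arithmetic patterns that occur by chance in the spectrum of the kernel. The result is asymptotic and gives no practical bound on $k$.

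## 1 Introduction

Neural recordings, microscopy data and blurred images can often be described by one short pattern repeated at scattered locations. In the *short-and-sparse* model one observes $y=a_0\circledast x_0\in\mathbb R^m$, where the kernel $a_0\in\mathbb R^k$ is short, the activation $x_0$ is sparse, and both are unknown. Opposite shifts of the two factors leave $y$ unchanged, so the natural formulations are nonconvex. Their usefulness depends on what their local minima look like.

Zhang, Kuo and Wright [ZKW18] whiten the length-$k$ windows of $y$ and maximize an $\ell^4$ norm over the sphere. They show that all local optima with a good enough objective value are close to *shift truncations* of $a_0$, that is, to shifted copies cut to length $k$. They leave open whether the restriction on the objective value can be removed, and report experiments suggesting that it can.

A positive answer would make initialization unnecessary. It would also agree with what is known for several closely related $\ell^4$ problems. One might expect that any exceptions involve specially designed kernels.

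We prove that the exceptions are typical. For most large $k$, a uniformly random kernel has more spurious local minima than any prescribed power of $k$, while there are only $4k-2$ signed shift truncations. These minima are present in the population objective, so more data does not remove them.

### 1.1 Related Works

The closest work is [ZKW18]. Kuo, Lau, Zhang and Wright [KLZW19] obtain exact recovery with another objective, again by a regional analysis. Sun and Donoho [SD21] give a convex program that refines an initial guess.

Global results are known for neighboring models. Kurtosis maximization has no spurious optima when the equalizer is infinitely long [SW90]. The multichannel $\ell^4$ problem is globally benign given enough channels [LB18]. Qu, Zhai, Li, Zhang and Zhu [QZLZZ19] prove the same for incoherent unit-norm tight frames of redundancy below about three. The frame in [ZKW18] is tight and has redundancy below two, but its column norms are unequal. Our minima live where these norms are small. Finite equalizers have long been known to misconverge on particular channels [DKAJ91]. We know of no earlier result of this kind for generic kernels.

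Several of our tools are borrowed. The comparison of a planted and a null model by a second moment is standard. Arithmetic structure is known to produce exceptional vectors for subsampled Hadamard matrices [BLLMR19], which suggested looking for it here. We also use Lyapunov–Schmidt reduction, the Brezis–Lieb lemma [BL83], a frequency splitting in the manner of Bony [Bon81], and an averaging argument in the spirit of Struwe's monotonicity trick.

### 1.2 Assumptions and Notations

A *generic* kernel is uniform on $\mathbb S^{k-1}$. We write $x_0\sim\mathrm{BG}(\theta)$ if its entries are independent products of a $\mathrm{Ber}(\theta)$ variable and a standard Gaussian.

Put $\mathrm e(x)=e^{2\pi ix}$ and $\hat v(\nu)=\sum_tv_t\,\mathrm e(-\nu t)$. Functions of frequency act as Fourier multipliers, and $S$ is the unit shift. We fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. The class $\mathcal S_0$ consists of real functions with smooth, compactly supported Fourier transform, and $H^\infty=\bigcap_jH^j$ is the intersection of the Sobolev spaces. Constants $c,C$ may depend on all parameters fixed before the dimension tends to infinity, unless they are called absolute.

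## 2 Problem Formulation and Main Results

Let $A_0\in\mathbb R^{k\times(2k-1)}$ have the shift truncations $a_{0,l}$ as columns. The length-$k$ windows of $y$ form the matrix $Y=A_0X_0$, where the columns of $X_0$ are the length-$(2k-1)$ windows of $x_0$. Let $A=(A_0A_0^T)^{-1/2}A_0$, with columns $a_l$. The finite sample and population objectives of [ZKW18], both minimized over $\mathbb S^{k-1}$, are
$$\psi(q)=-\tfrac1{4m}\|Y^T(YY^T)^{-1/2}q\|_4^4,\qquad \varphi(q)=-\tfrac14\|A^Tq\|_4^4 .$$

### 2.1 Spurious Local Minima

**Theorem 2.1 (Main Result).** *For every $D>0$ there are constants $0<c<C$ and a set $\mathcal K\subset\mathbb N$ of natural density one with the following property. Let $a_0$ be generic. With probability tending to one as $k\to\infty$ in $\mathcal K$, the function $\varphi$ has at least $k^D$ local minimizers at mutual distance at least $1/\log k$. Each such minimizer $\bar q$, together with the unit vector $\bar a\propto(A_0A_0^T)^{1/2}\bar q$, satisfies*
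$$\frac{c\log k}{k}\le\|A^T\bar q\|_4^4\le\frac{C\log k}{k},\qquad \max_l\frac{|\langle\bar q,a_l\rangle|}{\|a_l\|_2}\le k^{-1/10},\qquad\max_l\frac{|\langle\bar a,a_{0,l}\rangle|}{\|a_{0,l}\|_2}\le k^{-1/10}.\tag{2.1}$$

**Corollary 2.2.** *In the same setting, let $x_0\sim\mathrm{BG}(\theta)$ be independent of $a_0$, with $1/k\le\theta\le1-1/k$ and $m\ge k^{40}$. With probability tending to one, $\psi$ has at least $k^D$ local minimizers $\bar q$ for which the recovered unit kernel $\bar a\propto(YY^T)^{1/2}\bar q$ has correlation at most $2k^{-1/10}$ in absolute value with every shift truncation.*

### 2.2 Where the Minima Come From

Let $a$ be the reversal of $a_0$. The map $q\mapsto\zeta=A^Tq$ is an isometry onto $V=a*\mathbb R^k$. We are therefore looking for local maxima of $\|\zeta\|_4^4/\|\zeta\|_2^4$ on $V$. The construction has three parts.

- **Arithmetic patterns.** There are $k^{\Omega(r)}$ generalized arithmetic progressions of frequencies of rank $r$. By chance, the kernel has excess energy of order $r\log k$, in units of the variance of one entry, on some of them. This supports a quasi-periodic wave packet $\zeta$ near the edge of the window. A competing direction must use a translate of the same progression. There are only about $k$ translates, so for large $r$ all competitors lose.
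- **Pinning.** The packet would tend to slide toward the center. A second echo in the pattern creates a well that holds it.
- **No spikes.** A single large entry elsewhere would destabilize $\zeta$. Its energy estimates fall just short of a uniform bound. We close the gap by scrambling the Fourier phases of the kernel.

## 3 Asymptotic Function Landscape

### 3.1 An Undetectable Pattern

For $E\subset\mathbb R^r$, let $\Lambda(E)$ be the supremum of $\|f\|_4^2/\|f\|_2^2$ over functions with spectrum in $E$. Let $\Lambda^{\mathbb R}(E)$ be the same supremum over real functions, and put $\Lambda_r=\sup_E\Lambda(E)/|E|^{1/2}$. The Hausdorff–Young inequality gives $\Lambda_r\le1$.

Approximate a nearly extremal set by a finite union of cubes, translate it far away, symmetrize and dilate. This gives a symmetric finite union of cubes $E\not\ni0$ with
$$|E|=1,\qquad\Lambda^{\mathbb R}(E)\ge\Lambda_r/2 .$$

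Put $\gamma=10^{-4}$, $\delta=\gamma/100$ and $I=[-\frac12,\frac12]$. The absolute constants $\varepsilon,\beta,W_0$ are fixed in Lemma 3.2. After that, $r$ is taken large. Let $\phi\in\mathcal S_0$ be even with $0\le\hat\phi\le1$, where $\hat\phi=1$ for $|\xi|\le\frac12-2\varepsilon$ and $\hat\phi=0$ for $|\xi|\ge\frac12-\varepsilon$. For an integer $K\to\infty$, set
$$L=\log K,\quad R=\lfloor L^{1/(2r)}\rfloor,\quad T=\Big\lceil\frac{7\beta^2}{\delta r}\frac{KR^r}{L}\Big\rceil,\quad T_1=\lceil TL^{1/16}\rceil,\quad t_e=\Big\lfloor\frac{K-W_0T}2\Big\rfloor .$$
Thus $T/K\asymp L^{-1/2}$. Let $p$ be a prime in $[K^\delta/2,K^\delta]$, and let $\mathcal Q=\mathbb Z^r\cap RE$.

Write $\omega_n=\langle n,\omega\rangle$. Choose $\omega$ uniformly among the points of $(p^{-1}\mathbb Z/\mathbb Z)^r$ with $\omega_n\ne0$ for $0<|n|_\infty\le2R^2$. These are all but a vanishing fraction of the points. Let the variables $\xi_n=-\xi_{-n}$, $n\in\mathcal Q$, be independent across pairs, with a fixed smooth even density supported in $[-\varepsilon,\varepsilon]$. Define
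$$u_t=\frac\beta T\phi\Big(\frac tT\Big)\chi\Big(\frac{2t}{T_1}\Big),\qquad s^\xi_t=\mathrm e(\xi t/T)(u_t+u_{t-t_e}),\qquad s_t=\sum_{n\in\mathcal Q}\mathrm e(\omega_nt)\,s^{\xi_n}_t .$$
With $\varsigma(\nu)=T\operatorname{dist}(\nu,p^{-1}\mathbb Z)$, we have
$$|\hat s(\nu)|\le L^{-10}\varsigma(\nu)^{-10}\quad\text{if }\varsigma(\nu)\ge1.\tag{3.1}$$

Let $k$ be uniform on $[K,K+T)$ and $\ell$ uniform on $[0,T)$. Let $g$ have independent $\mathcal N(0,1/K)$ entries on $[-T_1,k-T_1)$. We work with
$$a=s+g,\qquad V=a*\mathbb R^{[\ell,\ell+k)},\qquad P=\text{the orthogonal projection onto }V.$$
The offset $\ell$ only translates $V$.

**Lemma 3.1.** *The total variation distance between the laws of $s+g$ and $g$ tends to zero, uniformly in $k$. Moreover $K\|s\|_2^2\le\frac r2\log p+o(1)$.*

**Proof** The choice of $T$ gives $|\mathcal Q|\,K\|s^\xi\|_2^2\le\frac r2\log p$. Summands with different carrier frequencies have inner product $O(K^{-10})$. This proves the last claim.

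The likelihood ratio has second moment $\mathbb E\exp(K\langle s,s'\rangle)$, where $s'$ is an independent copy of $s$. Let $f$ be the fraction of $n\in\mathcal Q$ such that $\omega_n=\omega'_{n'}$ for some $n'\in\mathcal Q$. Then $K\langle s,s'\rangle\le\frac{fr}2\log p+o(1)$, and $\mathbb P[f>0]\le2|\mathcal Q|^2/p$.

A hyperplane modulo $p$ contains $O(R^{r-1})$ points of $\mathcal Q$. So $f>1/r$ forces $r$ linearly independent coincidences, which has probability at most $2|\mathcal Q|^{2r}p^{-r}$. The second moment is therefore at most
$$(1+o(1))\big(1+2|\mathcal Q|^2p^{-1/2}+2|\mathcal Q|^{2r}p^{-r/2}\big)\to1.\qquad∎$$

### 3.2 The Limit Problem

**Fields and slices.** Let $\mathbb X=(\mathbb R/R\mathbb Z)^r$. A *field* is a real function $Z(t,x)$ on $\mathbb Z\times\mathbb X$. Its *slices* are the sequences $Z^\alpha_t=Z(t,\alpha+Rt\omega)$, for $\alpha\in\mathbb X$. The operator $\mathbf P$ applies $P$ to every slice.

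We expand fields in the characters $\mathrm e(\xi t/T+\langle n,x\rangle/R)$ with $|\xi|\le T/2$. On a slice, such a character has frequency $\omega_n+\xi/T$, so $\varsigma\le|\xi|$. The operator $\mathbf P$ preserves each harmonic $n$ and acts on it by $P_n=\mathrm e(-\omega_nt)P\,\mathrm e(\omega_nt)$.

We write $|\cdot|_2$, $|\cdot|_4$ and $(\cdot,\cdot)$ for norms and inner products of sequences when each site has mass $R^r/T$. For $f\in\mathcal S_0(\mathbb R^{1+r})$ put $[f](t,x)=\sum_{j\in\mathbb Z^r}f(t/T,x+Rj)$. For other $f\in H^\infty$, apply this formula to $\chi(4|x|/R)f$.

For $f\in\mathcal S_0$ and large $K$, Poisson summation gives $([f]^\alpha,1)=\int f$. In particular a slice gives mass $O(1)$ to each unit cube. By approximation, for $f,f'\in H^\infty$ and uniformly in $\alpha$,
$$([f]^\alpha,[f']^\alpha)\to\langle f,f'\rangle,\qquad |[f]^\alpha|_4\to\|f\|_4 .\tag{3.2}$$

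**Norms.** Fields may depend on a further parameter $\vartheta\in\mathbb T^d$. For $0<\varrho\le1$ define
$$\|Z(t)\|_{\mathcal H}^2=\sum_{|\iota|\le r+d}\varrho^{2|\iota|}\iint|\partial^\iota_{x,\vartheta}Z(t)|^2\,dx\,d\vartheta,\qquad\|Z\|^2=\frac1T\sum_t\|Z(t)\|^2_{\mathcal H},\qquad\|Z\|_{\sup}=\sup_t\|Z(t)\|_{\mathcal H}.$$
Let $\|Z\|_*\le\|Z\|_{\sup}$ be defined like $\|Z\|_{\sup}$, with $x$ restricted to a unit cube and a supremum over cubes. The operator $\mathbf P$ is an orthogonal projection for $\|\cdot\|$. By Sobolev embedding, $\|\cdot\|_*$ controls the uniform norm, and
$$\|ZZ'\|\le C\|Z\|_*\|Z'\|,\qquad\|ZZ'\|_*\le C\|Z\|_*\|Z'\|_* .$$

**The limit operator.** The *complex model* is the kernel $s^{\xi_0}+g^c$. Here $\xi_0$ is distributed like $\xi_n$, and $g^c$ is the circular complex version of $g$. Let $P^c$ be its projection and let $\bar P_K=\mathbb E[P^c\mid k,\ell]$. After rescaling time by $T$, any sequence of these contractions has weak limit points acting on $L^2(\mathbb R)$.

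**Lemma 3.2 (Pinning).** *The absolute constants $\varepsilon,\beta,W_0$ can be chosen so that every limit point $\bar P_1$ is real, satisfies $0\preceq\bar P_1\preceq1_I$, and has a square root $B_1\succeq0$ with*
$$\|B_1\|_{2\to4}^2\ge0.74\,\Lambda^{\mathbb R}(I),\qquad\|1_{|t|\ge t_0}B_1\|_{2\to4}^2\le0.7\,\Lambda^{\mathbb R}(I)\quad\text{for some }t_0 .$$

**Lemma 3.3 (Averaging).** *For fixed $N$ and $f=f_1(t)f_2(x)\in\mathcal S_0$,*
$$\big\|\chi(\xi/N)\big(\mathbf P[f]-(\bar P_K\otimes1_{\mathcal Q})[f]\big)\big\|_*\to0\quad\text{in probability}.$$
*Moreover, the commutator of $\bar P_K$ with multiplication by $t/T$ is bounded uniformly in $K$.*

Both lemmas are proved in Appendix B.

Given a limit point, put $B=B_1\otimes1_E$, $\bar P=B^2$ and $\lambda=\|B\|^2_{2\to4}$. By Minkowski's inequality, $2\to4$ norms multiply under tensor products. Since $\Lambda^{\mathbb R}(I)\ge\sqrt{2/3}$, we obtain
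$$\Lambda_r/4\le\lambda\le1,\qquad\|1_{|t|\ge t_0}B\|^2_{2\to4}<\lambda.\tag{3.3}$$
Let $\mathcal M=\{Bu/\lambda:\|u\|_2=1,\ \|Bu\|_4^2=\lambda\}$. Its elements satisfy $Z=\bar PZ^3$ and $\|Z\|_4^2=1/\lambda$.

**Lemma 3.4.** *$\mathcal M$ consists of the $x$-translates of a nonempty set $\mathcal M_0$ that is compact in every $H^j$.*

**Proof** Let $u_j$ be a maximizing sequence of unit vectors. By (3.3), $|Bu_j|\ge c$ at some point $(t_j,x_j)$ with $|t_j|\le t_0$. Translate so that $x_j=0$, and pass to a weak limit $u$. The functions $Bu_j$ are band-limited, so they converge locally uniformly and $u\ne0$.

The Brezis–Lieb lemma gives $\|Bu_j\|_4^4=\|Bu\|_4^4+\|B(u_j-u)\|_4^4+o(1)$. Hence $1\le\|u\|_2^4+(1-\|u\|_2^2)^2$. So $\|u\|_2=1$ and the convergence is strong. ∎

### 3.3 Curvature

The next lemma says that all but finitely many directions are stable. It is the step that needs the rank to be large.

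**Lemma 3.5.** *Let $r$ exceed an absolute constant, and let $Z_0\in\mathcal S_0$ satisfy $\|Z_0\|_4^2\le5/\Lambda_r$. There are $e_1,\dots,e_d\in\mathcal S_0$ such that, for large $K$ and any values of $s$ and $k$, with probability at least $1-K^{-10}$,*
$$3\,\big|[Z_0]^\alpha v\big|_2^2\le\tfrac18|v|_2^2+\sum_i([e_i]^\alpha,v)^2\tag{3.4}$$
*for all $\alpha$ and all $v=a*h$ with $h$ finitely supported in $[-T_1,\infty)$.*

**Proof** See Appendix C. ∎

### 3.4 Stationary Points

We penalize the finitely many remaining directions and solve
$$\zeta=P\Big(\zeta^3-\sum_i\big(([e_i]^\alpha,\zeta)-b_i\big)[e_i]^\alpha\Big)\tag{3.5}$$
for all $\alpha$, and for all $b$ in a small cube, at once. The cube is parametrized by $b_i(\vartheta)=b_i^0+\rho_0\sin2\pi\vartheta_i$. We first solve a clipped equation and then show that the clipping is inactive.

For dyadic $N\ge1$, let $\Pi_N=\chi(\varsigma/N)$ if $4N\le T/p$, and let $\Pi_N$ be the identity otherwise. Put $\Pi_N=0$ for $N<1$, and define
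$$\Delta_N=\Pi_N-\Pi_{N/2},\qquad\tilde\Delta_N=\Pi_{2N}-\Pi_{N/4}.$$
These are convolutions in $t$ with kernels of bounded $\ell^1$ norm. Let $\pi_N$ be the nearest-point projection, in $\|\cdot\|$, onto the convex set $\{\|Y\|_*\le\kappa_0N^{-\gamma}\}$. The clipping map
$$\mathcal CY=\sum_N\tilde\Delta_N\pi_N\Delta_NY$$
has an absolute Lipschitz constant, by almost orthogonality, and $\|\mathcal CY\|_*\le C\kappa_0$.

Let $\mathcal T$ act on slices by $v\mapsto\sum_i([e_i]^\alpha,v)[e_i]^\alpha$. Put $Q(Y)=3[Z_0]Y^2+Y^3$ and
$$F(Z)=[Z_0]^3+3[Z_0]^2(Z-[Z_0])+Q\big(\mathcal C(Z-[Z_0])\big)-\mathcal TZ+\sum_ib_i(\vartheta)[e_i].$$
If $Z=\mathbf PF(Z)$ and no clipping occurs, then the slices of $Z$ solve (3.5).

Define the symmetric form
$$\langle X,X'\rangle_{\rm en}=\sum_\iota\varrho^{2|\iota|}\big\langle\partial^\iota X,(1-3[Z_0]^2+\mathcal T)\partial^\iota X'\big\rangle_{L^2}.$$
If (3.4) holds with $\frac14$ in place of $\frac18$, then $\|X\|_{\rm en}^2\ge\frac34\|X\|^2$ on the range of $\mathbf P$. By the Leibniz rule,
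$$\big|\langle X,Z-F(Z)-Z'+F(Z')\rangle-\langle X,Z-Z'\rangle_{\rm en}\big|\le\kappa\|X\|\,\|Z-Z'\|,\qquad\kappa=C\varrho+C_\varrho\kappa_0 .\tag{3.6}$$

We call the data $(Z_0,e_i,b^0,\rho_0,\varrho,\kappa_0)$ *admissible* if this weaker form of (3.4) holds with probability at least $1-K^{-10}$ and $\kappa$ is sufficiently small. How small $\varrho$ and then $\kappa_0$ must be depends only on the $e_i$ and on a bound for the derivatives of $Z_0$.

For admissible data, $\mathrm{Id}-\mathbf PF$ is Lipschitz and strongly monotone on the range of $\mathbf P$. So $Z=\mathbf PF(Z)$ has a unique solution. It satisfies $\|Z\|\le C$, and for every field $Z'$,
$$\|Z'-Z\|\le C\|Z'-\mathbf PF(Z')\|,\tag{3.7}$$
with $C$ independent of $\varrho$ and $\kappa_0$. On the exceptional event we put $Z=0$.

**Proposition 3.6.** *For admissible data, the following hold.*

*(a) $\mathbb E\|1_{|\xi|\ge N}Z\|^2\le CN^{-1+\delta}$ for all $N\ge1$. The same bound holds for $\mathbf P[f]$ with $f\in\mathcal S_0$.*

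*(b) $\displaystyle\lim_{N_0\to\infty}\limsup_{K\to\infty}\mathbb P\big[\|\Delta_NZ\|_{\sup}>N^{-4\gamma/3}\text{ for some }N\ge N_0\big]=0$.*

**Proof** See Appendices D and E. ∎

We will use Bernstein's inequality: a field whose $\xi$-spectrum has measure $\Theta$ satisfies $\|Z\|_{\sup}\le\sqrt\Theta\,\|Z\|$. Let $\Pi^c=\chi(4p\xi/T)$. By (a), with probability tending to one,
$$\|(1-\Pi^c)Z\|\le K^{-2/5},\qquad\|1_{|\xi|\ge\sqrt K}Z\|\le K^{-1/5}.\tag{3.8}$$
For $N\le\sqrt K$, the multiplier $\Delta_N\Pi^c$ is supported in $|\xi|\le2N$, and (3.8) gives
$$\|\Delta_N(1-\Pi^c)Z\|_{\sup}\le C\sqrt{pN}\,K^{-2/5}\le K^{-1/8}.\tag{3.9}$$

### 3.5 Local Minima

Call $\nu\in p^{-1}\mathbb Z/\mathbb Z$ *heavy* for $\zeta$ if a fraction at least $4/L$ of the energy of $\hat\zeta$ lies within $1/(2p)$ of $\nu$. The *core* of a nonempty compact set $\mathcal U\subset\mathbb S^{k-1}$ is the set of $q\in\mathcal U$ at which $\|A^Tq\|_4^4$ is within $k^{-3}$ of its maximum on $\mathcal U$. We call $\mathcal U$ a *trap for $\omega$* if every core point $q$, with $\zeta=A^Tq$, has the following properties.

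1. It is an interior point of $\mathcal U$.
2. It satisfies (2.1), and $\|A_0\zeta\|_2\ge\|A_0\|_2/k$.
3. The vectors $n$ with $|n|_\infty\le R^2$ and $\omega_n$ heavy for $\zeta$ span $\mathbb F_p^r$.

**Proposition 3.7.** *With probability tending to one, the kernel $s+g$ has a trap for $\omega$.*

**Proof**

**Step 1: a sequence of outcomes.** Suppose that along some sequence of $K$ there is no trap with probability at least $c_0>0$.

Fix a countable subset of $\mathcal S_0$ that is dense in all Sobolev spaces and consists of finite sums of products $f_1(t)f_2(x)$. Consider data with $Z_0$ in this subset and with rational numerical parameters. We allow the $e_i$ that Lemma 3.5 provides for members of the subset, and also integer multiples of cubes of members.

For these functions and data, Lemmas 3.3 and 3.5, Proposition 3.6 and (3.8) make countably many assertions of convergence in probability or of tightness. We add the events
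$$\|a\|_2\le2,\qquad\|\hat a_{0,l}\|_\infty\le K^{1/100}\|a_{0,l}\|_2\ \text{ for all }l,\qquad\sup G\le K^{1/100},\tag{3.10}$$
with $G$ as in Lemma A.2. The second holds by Cauchy–Schwarz for truncations with at most $K^{1/50}$ entries, and by a Gaussian union bound and Lemma 3.1 for the rest.

Discard probability at most $c_02^{-i-1}$ for the $i$-th assertion. We can then choose for each $K$ an outcome without a trap, in such a way that all assertions hold as ordinary limits and bounds. Pass to a subsequence with $\bar P_K\to\bar P_1$.

The commutator bound in Lemma 3.3 makes the convergence of $\chi(\xi/N)\bar P_K[f_1]$ strong. Combine this with Lemma 3.3, Proposition 3.6(a) and density, and let $N=N_K\to\infty$ slowly. For each $W\in H^\infty(\mathbb R^{1+r}\times\mathbb T^d)$ we get
$$\mathbf P[W]=[\bar PW]+D_1+D_2,\qquad\|D_1\|\to0,\quad\|D_2\|\le C,\quad N_K\|D_2\|_*\to0,\tag{3.11}$$
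where $D_2$ has spectrum in $|\xi|\le2N_K$.

**Step 2: solving (3.5).** Fix $Z_*\in\mathcal M_0$. Choose $Z_1$ in the countable subset, very close to $Z_*$. Take the $e_i$ from Lemma 3.5 for $Z_1$, and add a large multiple of $Z_1^3$ to the list. Then (3.4) holds with $\frac14$ for every $Z_0$ uniformly close to $Z_*$.

Apply (3.4) to the slices of $\mathbf P[W]$, average over $\alpha$, and use (3.11). This gives $B(3Z_*^2-\sum_ie_i\otimes e_i)B\preceq\frac12$. By the implicit function theorem, the equations
$$\bar Z=Bu,\qquad u=B\bar W,\qquad\bar W=\bar Z^3-\sum_i(\langle e_i,\bar Z\rangle-b_i)e_i$$
have a smooth family of solutions for $b$ near $b^*=(\langle e_i,Z_*\rangle)_i$, with $\bar Z(b^*)=Z_*$.

Choose $\varrho$ and $\kappa_0$ small. Then choose $Z_0$ so close to $Z_*$, and a cube with $b^*$ in its interior so small, that
$$\|\Delta_N([\bar Z]-[Z_0])\|_*\le\tfrac12\kappa_0N^{-\gamma}\quad\text{for all }N.$$

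Apply (3.11) to $\bar W$ and put $Z'=[\bar Z]+D_2$. No clipping occurs at $Z'$. Every term of $F(Z')$ that contains $D_2$ has norm $O(\|D_2\|_*)$. Hence $\|F(Z')-[\bar W]\|\to0$, and (3.7) gives $\|Z-Z'\|\to0$.

By Bernstein's inequality and (3.9), $\|\Delta_N(Z-[\bar Z])\|_*\to0$ for each fixed $N$. Proposition 3.6(b) controls all large $N$. So no clipping occurs at $Z$, and $\|Z-[\bar Z]\|_*\to0$.

Thus, for every $\alpha$ and every $b$ in the cube, (3.5) has a solution $\zeta'$ with $\|\zeta'-[\bar Z(b)]^\alpha\|_\infty\to0$ uniformly. In particular $|\zeta'|_4^4\le C+o(1)|\zeta'|_2^2$. Pairing (3.5) with $\zeta'$ shows that $|\zeta'|_2$ is bounded. Using (3.2), it then gives
$$|\zeta'|_4^4\to\|Bu(b)\|_4^4,\qquad|\zeta'|_2^2\to\|u(b)\|_2^2.\tag{3.12}$$

**Step 3: the trap.** Represent each ray of $V$ by its point with $|\zeta|_2^2=|\zeta|_4^4$, and write $\mathcal R(\zeta)=|\zeta|_4^4/|\zeta|_2^4$. Let $\mathcal U$ be the set of such points within uniform distance $\kappa_1$ of $\{[Z]^\alpha:Z\in\mathcal M_0,\ \alpha\in\mathbb X\}$. By Lemma 3.4, if $\kappa_1$ is small, finitely many $Z_*$ from Step 2 suffice for what follows. The choice $b=b^*$ shows that $\max_{\mathcal U}\mathcal R\ge\lambda^2-o(1)$.

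Let $\zeta$ be a core point. Since $\|\zeta\|_4^4/\|\zeta\|_2^4=(R^r/T)\mathcal R(\zeta)$ and $R^r/T\asymp(\log k)/k$, we have $\mathcal R(\zeta)\ge\max_{\mathcal U}\mathcal R-k^{-2}$. The point $\zeta$ is uniformly close to some $[Z_*]^\alpha$. Put $b_i=([e_i]^\alpha,\zeta)$, let $\zeta'$ solve (3.5), and let $X=\zeta'-\zeta$.

The function $|v|_4^4-2|v|_2^2-2\sum_i(([e_i]^\alpha,v)-b_i)^2$ on $V$ is stationary at $\zeta'$. By (3.4), its Hessian is at most $-2$ along the segment from $\zeta$ to $\zeta'$. Write $x'=|\zeta'|_4^4$, $y'=|\zeta'|_2^2$ and $y=|\zeta|_2^2=|\zeta|_4^4$. Then
$$\Xi:=(x'-y)-2(y'-y)\ \ge\ |X|_2^2+2\sum_i([e_i]^\alpha,X)^2 .$$
The numbers $x',y',y$ are all close to $\lambda^{-2}$, so $\Xi$ is small.

The difference $x'-y$ equals $4([Z_1^3]^\alpha,X)$ up to a small multiple of $|X|_2$. A large multiple of $Z_1^3$ is among the $e_i$. So $|x'-y|$, and hence $|y'-y|$, is at most a small multiple of $\sqrt\Xi$. It follows that
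$$x'-\frac{y'^2}{y}=\Xi-\frac{(y'-y)^2}{y}\ge\frac\Xi2,\qquad\text{so}\qquad\mathcal R(\zeta')\ge\mathcal R(\zeta)+c|X|_2^2.\tag{3.13}$$

In particular $\mathcal R(\zeta')\ge\lambda^2-o(1)$. By (3.12), every limit of $u(b)$ is extremal for $B$. So the representative of the ray of $\zeta'$ is within uniform distance $o(1)$ of a slice of $[\mathcal M_0]$. It therefore lies in $\mathcal U$, and $\mathcal R(\zeta')\to\lambda^2$.

Now (3.13) forces $|X|_2\le C/k$, so $\|X\|_\infty\to0$. Therefore $\zeta$ is also within distance $o(1)$ of such a slice. This proves property 1 and the first estimate in (2.1).

**Step 4: correlations.** Rescale $\zeta=a*h$ to unit Euclidean norm. By (3.8) and Sobolev embedding, all but $K^{-1/3}$ of its energy lies in $\{\varsigma\le\sqrt K\}$. The larger set $\{\varsigma\le2\sqrt K\}$ has measure at most $K^{-1/3}$. Lemma A.2 and (3.10) then give
$$\|\hat\zeta\|_1\le CK^{-1/6},\qquad\|\hat h\|_1\le CK^{1/200-1/6},\qquad\|h\|_2\le CK^{1/200}.$$
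We also have
$$|\langle q,a_l\rangle|=|\langle h,a_{0,l}\rangle|\le\|\hat h\|_1\|\hat a_{0,l}\|_\infty,\qquad\|a_l\|_2\ge\|a_{0,l}\|_2/\|\hat a\|_\infty,$$
$$|\langle A_0\zeta,a_{0,l}\rangle|\le\|\hat\zeta\|_1\|\hat a\|_\infty\|\hat a_{0,l}\|_\infty,\qquad\|A_0\zeta\|_2\ge1/\|h\|_2 .$$
Since $\bar a\propto A_0\zeta$, property 2 follows from (3.10).

Finally, $\zeta$ has correlation at least $c$ with $[f]^\alpha$ for one of finitely many $f\in\mathcal S_0$. Let $\mathcal E_n$ be the energy of $\hat\zeta$ within $1/(2p)$ of $\omega_n$. Then $\sum_{|n|\le CR}\mathcal E_n^{1/2}\ge cR^{r/2}$. The frequencies that are not heavy contribute $o(R^{r/2})$ to this sum. By Cauchy–Schwarz, so do the $n$ in any one hyperplane. This proves property 3.

So $\mathcal U$ is a trap, which contradicts the choice of outcomes. ∎

### 3.6 Proof of Theorem 2.1

Let $\mathcal L(a)$ be the set of $\omega$ for which $a$ has a trap. Given $s$, the density of $s+g$ with respect to $g$ has second moment $e^{K\|s\|_2^2}\le Cp^{r/2}$. By Cauchy–Schwarz,
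$$\mathbb P\big[\omega\in\mathcal L(a),\ |\mathcal L(a)|\le p^{r/3}\big]\le C\big(p^{r/2}\,p^{r/3-r}\big)^{1/2}\to0 .$$
By Proposition 3.7, $|\mathcal L(a)|>p^{r/3}$ with probability tending to one. By Lemma 3.1, the same is true of $g$, whose direction is generic.

Each trap contains a local minimizer of $\varphi$ in its core. All unit vectors within distance $L^{-1/2}$ of a given one have their heavy frequencies in a common set of size at most $L$. By property 3, they can lie in cores for at most $L^{3r}$ values of $\omega$. Greedy selection gives $p^{r/3}L^{-3r}$ minimizers at mutual distance at least $L^{-1/2}$. This number exceeds $k^D$ when $\delta r/3>D+1$.

We have shown that the failure probability, averaged over $k\in[K,K+T)$, tends to zero. Tiling the integers by such intervals shows that its Cesàro means tend to zero. Hence it tends to zero along a set of density one. ∎

## 4 Large Sample Concentration

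We now prove Corollary 2.2. Parametrize the sphere by the unit vector $\zeta\propto A_0^T(YY^T)^{-1/2}q$. Then
$$-4m^2\psi(q)=\frac{m^{-1}\|X_0^T\zeta\|_4^4}{\big(m^{-1}\|X_0^T\zeta\|_2^2\big)^2}.$$
The quartic and quadratic forms have means $3\theta(1-\theta)\|\zeta\|_4^4+3\theta^2$ and $\theta$.

Each of their $O(k^4)$ coefficients is an average of $m$ variables of bounded variance, and each variable is independent of all but $O(k)$ others. For $m\ge k^{40}$, Chebyshev's inequality puts all coefficients within $k^{-15}$ of their means with probability $1-O(k^{-5})$.

On this event, an increasing affine function of $-\psi$ is uniformly within $k^{-6}$ of $\|\zeta\|_4^4$. So the minimum of $\psi$ over any trap is attained in its core, and it is a local minimum. The count of Section 3.6 applies unchanged.

The recovered kernel is proportional to $A_0(X_0X_0^T/\theta m)\zeta$. By property 2, its direction is within $k^{-5}$ of that of $A_0\zeta$. ∎

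## 5 Discussions

**Global Geometry.** For generic kernels, the benign geometry of [ZKW18] cannot be extended to the whole sphere. Their theorem and their initialization are unaffected, since our minima lie at the very low level $(\log k)/k$. We do not estimate basins of attraction, so the result does not say that a random initialization fails.

**Size of the Kernel.** The rank $r$ is a very large constant, and the proof needs $(\log k)^{1/(2r)}$ to be large. There is therefore no conflict with the experiments in [ZKW18].

**Exceptional Lengths.** The restriction to a set of density one comes only from the averaging in Appendix D. We expect the theorem to hold for all large $k$, but have not proved this.

# Appendix

Appendix A collects estimates for random kernels. Appendix B treats the limit operator, and Appendix C the curvature bound. Appendices D and E prove Proposition 3.6 and do not use Appendix B.

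## A Basics

In this appendix, $a$ is a deterministic sequence plus a real or circular complex Gaussian one with independent entries of variance $1/K$. Both are supported on $[-T_1,k-T_1)$, with $K\le k\le2K$.

Write $a(z)=\sum_ta_tz^{t+T_1}$. Let $O$ be the polynomial with the same modulus on the unit circle and no zeros in the open disc. Let $\mathcal P_\rho$ be the Poisson kernel and $H_\rho=\mathcal P_\rho*\log^-|\hat a|$. At $z=\rho\,\mathrm e(-\nu)$,
$$|a(z)|\le|O(z)|,\qquad|O(z)|\ge e^{-H_\rho(\nu)}.$$
By Harnack's inequality, Poisson averages of nonnegative functions vary by at most an absolute factor on arcs of length $1-\rho$.

**Lemma A.1.** *If $0\le f\le1$, then $\mathbb E\exp\big(\frac k4\int f\log^-|\hat a|\big)\le\exp\big(C_0k\int f\big)$, with $C_0$ absolute.*

**Proof** We use Theorem 1(i) of [CDP15]. If a centered Gaussian vector $(X_j)$ has covariance at most twice its diagonal part, then $\mathbb E\prod_jf_j(X_j)\le\prod_j(\mathbb Ef_j(X_j)^2)^{1/2}$ for all nonnegative $f_j$.

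Fix a grid $\nu_j=\nu+j/k$. Let $X_j$ be the real or the imaginary part of $\hat g(\nu_j)$, whichever has variance at least $k/(2K)$. By Parseval, the covariance of $(X_j)$ is at most $(k/K)\mathrm{Id}$. Also $|\hat a(\nu_j)|\ge|X_j+c_j|$ for some constants $c_j$, and $\mathbb E\min(1,|X_j+c_j|)^{-1/2}\le C$. Hence
$$\log\mathbb E\exp\Big(\tfrac14\sum_jf(\nu_j)\log^-|\hat a(\nu_j)|\Big)\le C_0\sum_jf(\nu_j).$$
Average over $\nu$, using the convexity of $X\mapsto\log\mathbb Ee^X$. ∎

**Lemma A.2 (Size of the equalizer).** *Fix $j\ge1$. Put $\rho=1-16j/K$, $\mathcal P=\mathcal P_\rho$ and $G=e^{2H_\rho}$. Then $\mathbb EG(\nu)^j\le C_j$. If $h$ is supported on an interval of length at most $2K$ and $v=a*h$, then for all $f\ge0$,*
$$|\hat h|\le C_j\,\mathcal P*\big(G\cdot\mathcal P*|\hat v|^2\big)^{1/2},\qquad\Big(\int f|\hat h|\Big)^2\le C_j\|v\|_2^2\int f^2\,(\mathcal P*G).\tag{A.1}$$
*If $j$ is large, then $\sup G\le K^{1/100}$ with probability $1-O(1/K)$.*

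**Proof** Since $2j\mathcal P\le k/4$, the moment bound follows from Lemma A.1. The bound on $\sup G$ follows from Harnack's inequality and a union bound.

Translate $h$ so that it starts at $0$. Subharmonicity of $|Oh|^2$ gives $|h(\rho\,\mathrm e(-\nu))|^2\le G\cdot\mathcal P*|\hat v|^2$. On $[0,2K]$, the function $\rho^{-t}$ agrees with a smooth bump of scale $K$, whose Fourier transform is at most $C_j\mathcal P$ in modulus. This gives the first inequality. Cauchy–Schwarz gives the second. ∎

**Lemma A.3 (The edge).** *Put $T_2=TL^{1/8}$, $\rho=1-1/T_2$ and $z=\rho\,\mathrm e(-\nu)$, and let $\mathfrak b(\nu)=|a(z)/O(z)|\le1$. If $v=a*h$ with $h$ supported in $[-T_1,\infty)$, then $\rho^{t+2T_1}v=\mathfrak b\,v'$ for some $v'$ with $\|v'\|_2\le\|v\|_2$.*

*Moreover $\mathfrak b\le C_1|s(z)|+\mathfrak b_2$, where $0\le\mathfrak b_2\le1$ and $\sup_\nu\mathbb E\,\mathfrak b_2^2\to0$. If $J$ is a fixed union of $o(L)$ disjoint arcs of length $1/T_2$, then*
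$$\int_J\mathfrak b_2^2\le C_2L/K$$
*with probability at least $1-K^{-12}$. The constants $C_1$ and $C_2$ are absolute.*

**Proof** The first claim is the factorization $ah=(a/O)\cdot Oh$ on the circle of radius $\rho$. Take
$$\mathfrak b_2=\min\big(1,\ C_1|g(z)|+1\{H_\rho>\log C_1\}\big).$$
We have $\mathbb E|g(z)|^2\le T_2/K\to0$. Lemma A.1 with $f=\mathcal P_\rho/(2T_2)$ gives $\mathbb P[H_\rho>\log C_1]\le e^{-K/T_2}$ when $C_1$ is large.

The variable $(\int_J|g(z)|^2)^{1/2}$ has mean square $o(L/K)$. It is $K^{-1/2}$-Lipschitz in the underlying standard Gaussians. So it is $O(\sqrt{L/K})$ with the required probability.

Let $J'$ be the union of the arcs that meet $\{H_\rho>\log C_1\}$. Harnack's inequality gives $\int_{J'}H_\rho\ge c(\log C_1)|J'|$. Apply Lemma A.1 to $f=\mathcal P_\rho*1_{J'}$ for each of the $2^{o(L)}$ possible sets $J'$. With the required probability this gives $\frac k4\int_{J'}H_\rho\le C_0k|J'|+20L$. So $|J'|\le L/K$ if $C_1$ is large. ∎

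Now let $a$ and $a'$ be two such kernels, with projections $P$ and $P'$ for a common window of length at most $2K$. Let $\sigma$ be a unimodular multiplier, and put $\mathfrak d=a'-\sigma a$. Write $Pw=a*h$ and $w^\perp=w-Pw$. Then
$$P'\sigma w-\sigma Pw=P'\sigma w^\perp+(1-P')(\mathfrak d*h),\qquad\langle\sigma w^\perp,a'*h'\rangle=\langle\sigma w^\perp,\mathfrak d*h'\rangle .$$
Therefore (A.1) gives
$$\|P'\sigma w-\sigma Pw\|_2^2\le C\int\Gamma_0\,\big(|\hat w|^2+|\widehat{Pw}|^2\big),\qquad\Gamma_0=\mathcal P*(G\cdot\mathcal P*|\hat{\mathfrak d}|^2)+(\mathcal P*G')|\hat{\mathfrak d}|^2.\tag{A.2}$$

**Lemma A.4 (Changing the kernel).** *Let $\sigma$ be $1/p$-periodic, and put $j=10(r+2)$. Suppose that for every $\nu$, the supremum of $|\hat{\mathfrak d}|$ within $1/K$ of $\nu$ has $L^{4j}(\mathbb P)$ norm at most $\eta\sqrt{T/K}\,(1+\varsigma(\nu))^{1/5}$. Let $\Omega=1+|\xi|+|n|/R$. There is a random variable $\Gamma$ with $\mathbb E\Gamma^6\le C$ such that, for all fields $W$,*
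$$\|\mathbf P'\sigma W-\sigma\mathbf PW\|\le\eta\,\Gamma\big(\|\Omega^{1/4}W\|+\|\Omega^{1/4}\mathbf PW\|\big).$$

**Proof** Use Lemma A.2 with exponent $2j$. Apply (A.2) to each Fourier coefficient in $(x,\vartheta)$, and set
$$\Gamma^2=C\sup_{n,\xi}\frac{\Gamma_0(\omega_n+\xi/T)}{\eta^2\,\Omega^{1/2}}.$$
We have $\mathcal P*(1+\varsigma)^{2/5}\le C(1+\varsigma)^{2/5}$. So the supremum of $\Gamma_0$ over an arc of length $1/K$ has $L^j$ norm at most $C\eta^2(T/K)\Omega^{2/5}$. Summing over arcs and over $n$,
$$\mathbb E\Gamma^{2j}\le C(T/K)^j\sum\Omega^{-j/10}\le C(T/K)^jL\le C.\qquad∎$$

## B The Limit Operator

**Proof of Lemma 3.2** Here sites have mass $1/T$, and $[f]_t=f(t/T)$. The law of the complex model is invariant under conjugation, so $\bar P_K$ is real.

For $w\in C_c^\infty$, Lemma A.3 gives $\|P^c[w]\|_2\le\|\mathfrak b[w]\|_2+o(1)$. Outside the band $\xi\in I$ we have $s^{\xi_0}(z)=o(1)$. Hence $\bar P_1\preceq1_I$.

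Let $U=\mathrm e(\xi_0t_e/T)S^{t_e}$. Convolution with $s^{\xi_0}$ is $1+U$ times a multiplier equal to $\beta\hat\phi(\xi-\xi_0)+o(1)$.

**Lower bound.** Choose a real $f\in C_c^\infty$ of unit norm that is almost extremal for $\Lambda^{\mathbb R}(I)$ and has almost all of its spectrum in $I$. Take $W_0$ so large that, after translation, $f$ is supported in $[2,W_0-2]$.

Then $h=\beta^{-1}(3-2U+U^2)[f]$ is supported in the window. For small $\varepsilon$ and large $\beta$, the vector $v=a*h$ is close in mean square to $(3+U-U^2+U^3)[f]$. The first of these four disjoint pieces carries $9/12$ of the energy.

Take expectations in $\|P^cw\|_2^2\ge2c\,\mathrm{Re}\langle w,v\rangle-c^2\|v\|_2^2$ with $w=[f^3]$, and optimize $c$. We get $\|B_1f^3\|_2^2\ge\frac34\|f\|_4^8$, up to an arbitrarily small error. The lower bound follows by duality.

**Upper bound.** Let $w\in C_c^\infty(\{|t|>t_0\})$ be real with $\|w\|_{4/3}=1$. Let $w_\pm$ be its right and left parts, each filtered by a smooth even multiplier with values in $[0,1]$ that equals $1$ on $I$ and vanishes outside $I'=(1+\varepsilon)I$. Then
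$$B_1w=B_1(w_++w_-),\qquad\|w_\pm\|_2^2\le(1+\varepsilon)\Lambda^{\mathbb R}(I),\qquad\|\hat w_\pm\|_4\le1.$$
Put $y=\frac13(1-U+U^2)[w_+]+[w_-]$. For a unit vector $v=a*h$,
$$|\langle[w_++w_-],v\rangle|\le\big\|\tfrac13(2+U-U^2)[w_+]\big\|_2+|\langle y,s^{\xi_0}*h\rangle|+|\langle y,g^c*h\rangle|.$$
The first term tends to $\sqrt{2/3}\,\|w_+\|_2$.

For the second term, note that $(1+U^*)y=\frac13(U^*+U^2)[w_+]+(1+U^*)[w_-]$. Apart from Schwartz tails, this vanishes on the window. So the term equals $|\langle y',h\rangle|$, where $y'$ does not depend on $g^c$ and $\limsup_K\|y'\|_2\to0$ as $t_0\to\infty$, uniformly in $w$. By (A.1), its supremum over $v$ has mean square at most $C\|y'\|_2^2$.

For the third term, the frequencies with $|\hat g^c|\le\varepsilon|\hat a|$ contribute at most $\varepsilon\|y\|_2$. Let $\pi(\xi)$ be the probability that this inequality fails at $\xi$. By (A.1), the remaining frequencies contribute, in mean square, at most
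$$C\int_{I'}(|\hat w_+|+|\hat w_-|)^2\,\pi^{1/2}\le C\Big(\int_{I'}\pi\Big)^{1/2},$$
with $C$ absolute. Outside a set of measure $O(\varepsilon)$, the modulus of $\hat s^{\xi_0}$ on $I'$ is $\beta|1+\mathrm e((\xi_0-\xi)t_e/T)|+o(1)$. Therefore $\int_{I'}\pi\le C\varepsilon+C/(\varepsilon\beta)$.

Choose $\varepsilon$ small, then $\beta$ large, then $t_0$ large. Since $2/3<0.7$, the upper bound follows by duality. ∎

**Proof of Lemma 3.3** Modulation preserves the law of $g^c$. So $\bar P_K$ is an average of modulated copies of one contraction against a smooth density. It is therefore Lipschitz under conjugation by $\mathrm e(\xi t/T)$. Differentiating in $\xi$ gives the commutator bound.

Only harmonics $|n|\le CR$ occur in $[f]$, and the single term $n=0$ is negligible. For each pair $\pm n$, define a circular Gaussian sequence $g^{(n)}$ as follows. Keep the discrete Fourier coefficients $\hat g(j/k)$ that lie within $1/(4p)$ of $\omega_n$, and draw the others afresh. These sequences are independent across pairs.

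Let $P_n^c$ be the demodulated projection for the kernel $g^{(n)}+1_{n\in\mathcal Q}\,\mathrm e(\omega_nt)s^{\xi_n}$. For $n\in\mathcal Q$ it has the law of $P^c$. For $n\notin\mathcal Q$, Lemma A.3 gives $\mathbb E\|P^c_n[f_1]\|_2^2\to0$.

Consider the Fourier transform of the difference between this kernel and $a$. At $\omega_n+\xi/T$ with $|\xi|\le2\sqrt K$, it has mean square $O(p/K)$, by the decay of the Dirichlet kernel. So with high probability it is at most $K^{-1/3}$ there, and at most $L$ everywhere. By (A.2), Lemma A.2 and Proposition 3.6(a), replacing every $P_n$ by $P_n^c$ changes $\mathbf P[f]$ by $o(1)$ in norm.

After this replacement, the filtered field is
$$R^{-r}\sum_n\hat f_2(n/R)\,X_n(t)\,\mathrm e(\langle n,x\rangle/R),\qquad X_n=\chi(\xi/N)P_n^c[f_1].$$
The $X_n$ are independent across pairs and bounded in $L^4$. So the expected fourth power of the $L^4(dt\,dx)$ norm of the centered sum is at most $CR^r\cdot R^{-2r}\to0$. All terms are band-limited in both variables, so Bernstein's inequality gives convergence in $\|\cdot\|_*$. ∎

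## C Curvature (Lemma 3.5)

**A continuous inequality.** First, $\Lambda_{r+1}\le\Lambda_r$. To see this, let $f$ have spectrum in a set $E'$ with sections $E'_\xi$, and let $\tilde f$ be its Fourier transform in $t$. The Hausdorff–Young, Minkowski and Hölder inequalities give
$$\|f\|_4\le\big\|\,\|\tilde f(\xi,\cdot)\|_4\big\|_{4/3}\le\Lambda_r^{1/2}\big\|\,|E'_\xi|^{1/4}\|\tilde f(\xi,\cdot)\|_2\big\|_{4/3}\le\Lambda_r^{1/2}|E'|^{1/4}\|f\|_2 .$$
Let $0\le\mathfrak m\le1$ be a multiplier on $\mathbb R^{1+r}$. Writing $\mathfrak m=\int_0^11_{\mathfrak m>y}\,dy$ and using Chebyshev's inequality, we obtain
$$\|\mathfrak mf\|_4^2\le4\Lambda_r\|\mathfrak m\|_2\|f\|_2^2.\tag{C.1}$$

**Frequencies outside the pattern.** Fix a large integer $N$ and let $\mathcal B=[-N,N)^{1+r}$. For $(\xi,\eta)\in\mathcal B$ write $n=\lfloor R\eta\rfloor$, and set $\mathfrak m_\nu(\xi,\eta)=\mathfrak b_2(\nu+\omega_n+\xi/T)$.

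For each $\nu$, the frequencies involved form disjoint arcs. They are covered by $O(R^rL^{1/8})=o(L)$ arcs of length $1/T_2$, and at most $K$ such covers are needed as $\nu$ varies. By Lemma A.3, with probability at least $1-K^{-10}$, for all $\nu$,
$$\|\mathfrak m_\nu\|_2^2\le\frac{T}{R^r}\cdot\frac{C_2L}K\le\frac{8C_2\beta^2}{\delta r}.\tag{C.2}$$

For a sequence $w$, define $f_\nu$ on $\mathbb R^{1+r}$ by
$$\hat f_\nu(\xi,\eta)=1_{\mathcal B}\;\mathrm e(-\langle n,\alpha\rangle/R)\,\hat w(\nu+\omega_n+\xi/T).$$
Then $\int\|f_\nu\|_2^2\,d\nu=|\mathcal B|\,\|w\|_2^2$. The Fourier transform of $Z_0^2$ is smooth and compactly supported. Expanding both sides below in the autocorrelation of $\mathfrak b_2\hat w$ gives
$$\frac1{|\mathcal B|}\int\|Z_0\cdot\mathfrak m_\nu f_\nu\|_2^2\,d\nu=\|[Z_0]^\alpha\,\mathfrak b_2w\|_2^2+O(N^{-1}+R^{-1})\|w\|_2^2 .$$
By Hölder's inequality, (C.1) and (C.2), the left side is at most $20\,(8C_2\beta^2/(\delta r))^{1/2}\|w\|_2^2$. Taking $r$ and then $N$ large, we get
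$$\|[Z_0]^\alpha\,\mathfrak b_2\|_{2\to2}^2\le10^{-3}.\tag{C.3}$$

**Frequencies inside the pattern.** Let $J=\{\omega_n+\xi/T:n\in\mathcal Q,\ |\xi|\le1\}$. Outside $J$ we have $\mathfrak b\le\mathfrak b_2+o(1)$. Also $[Z_0]^\alpha(1-\rho^{t+2T_1})\to0$ uniformly on $t\ge-2T_1$. So Lemma A.3 and (C.3) give
$$|[Z_0]^\alpha v|_2^2\le\big|1_J([Z_0^2]^\alpha v)\big|_2\,|v|_2+10^{-3/2}\,|[Z_0]^\alpha v|_2\,|v|_2+o(1)|v|_2^2 .$$
It follows that
$$3|[Z_0]^\alpha v|_2^2\le\tfrac1{10}|v|_2^2+144\,\big|1_J([Z_0^2]^\alpha v)\big|_2^2.$$
Finally,
$$\big|1_J([Z_0^2]^\alpha v)\big|_2^2=R^{-r}\sum_{n\in\mathcal Q}\int_{-1}^1\big|([f_{\xi,n/R}]^\alpha,v)\big|^2d\xi,\qquad f_{\xi,\eta}=Z_0^2\,\mathrm e(\xi t+\langle\eta,x\rangle).$$
The map $(\xi,\eta)\mapsto[f_{\xi,\eta}]^\alpha$ is uniformly Lipschitz in $|\cdot|_2$. So, up to an arbitrarily small multiple of $|v|_2^2$, the right side is bounded by a finite sum over a fixed net. Take the $e_i$ to be suitable multiples of the real and imaginary parts of $f_{\xi,\eta}$ at the net points. ∎

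## D Regularity (Proposition 3.6(a))

Enlarging the window produces nested subspaces, so successive changes of the solution are almost orthogonal. On average they are therefore small.

Let $Z(\mathbf l,k')$ be the solution for the window $\mathbf l=[l_1,l_2)$ and the kernel length $k'$. All kernels are truncations of one Gaussian sequence. Let $\mathbf l=[\ell,\ell+k)$ be our random window. For an integer $j$, let $k_j(\mathbf l)$ be the point of $[K,K+T]$ nearest to $l_2-l_1+j$.

For a choice of endpoint, let $\mathbf l+\tau$ be the window with that endpoint moved right by $\tau$. This changes the law of $\mathbf l$ by $O(\tau/T)$ in total variation. For dyadic $\tau\le T$, define
$$\Phi(\tau)^2=\max\mathbb E\big\|Z(\mathbf l+\tau,k_j(\mathbf l))-Z(\mathbf l,k_j(\mathbf l))\big\|_{\rm en}^2,\qquad\Phi_*=1+\max_\tau(T/\tau)^{0.45}\Phi(\tau),$$
where the first maximum is over $j$ and both endpoints. The events of probability $K^{-10}$ on which we set $Z=0$ are absorbed in the error terms below.

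**Shifts.** The shift $Z(t,x)\mapsto Z(t-\tau,x)$ moves both endpoints by $\tau$. It commutes with $\mathcal C$ and changes the data by $O(\tau/T)$. By (3.7), it changes $Z$, and hence $W=F(Z)$, by at most $C\Phi(\tau)+C\sqrt{\tau/T}$ in root mean square.

Translations in $x$ commute with $\mathbf P$ and $\mathcal C$. So (3.7) also gives $\|\nabla_xZ\|+\|\nabla_xW\|\le C$. Summing over dyadic $\tau$, we obtain for every $j$
$$\mathbb E\big(\|\Omega^{2/5}Z\|^2+\|\Omega^{2/5}W\|^2\big)\le C\Phi_*^2.\tag{D.1}$$

**Changing the length.** If the kernel length changes by at most $\tau$, Lemma A.4 applies with $\sigma=1$ and $\eta=C\sqrt{\tau/T}$. Since $\|Z\|\le C$, interpolation gives $\|\Omega^{1/4}Z\|\le C\|\Omega^{2/5}Z\|^{5/8}$, and likewise for $W$. By (3.7), (D.1) and Hölder's inequality, the solution changes by at most $C\Phi_*^{5/8}\sqrt{\tau/T}$ in root mean square.

**Almost orthogonality.** With the kernel fixed, let $X$ and $X'$ be the increments of the solution from $\mathbf l$ to $\mathbf l+\tau$ and from $\mathbf l+\tau$ to $\mathbf l+2\tau$. The three subspaces are nested, and each residual $Z-F(Z)$ is orthogonal to its own subspace. So (3.6) gives $|\langle X,X'\rangle_{\rm en}|\le\kappa\|X\|\,\|X'\|$, and therefore
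$$\|X\|_{\rm en}^2+\|X'\|_{\rm en}^2\le(1+4\kappa)\|X+X'\|_{\rm en}^2 .$$

In $X'$, replace the length $k_j(\mathbf l)$ by $k_j(\mathbf l+\tau)$, at the cost just estimated. The result has the law of $X$, up to total variation $O(\tau/T)$. Hence
$$\sqrt2\,\Phi(\tau)\le(1+2\kappa)\,\Phi(2\tau)+C\Phi_*^{5/8}\sqrt{\tau/T}.$$
Iterate from $\tau\asymp T$, where $\Phi\le C$. For small $\kappa$ this gives $\Phi(\tau)\le C\Phi_*^{5/8}(\tau/T)^{(1-\delta)/2}$. So $\Phi_*\le C\Phi_*^{5/8}$, and $\Phi_*\le C$.

The shift estimate with $\tau\asymp T/N$ now bounds the expected energy at $|\xi|\asymp N$ by $CN^{-1+\delta}$. Summing over dyadic $N$ proves the claim. The same argument applies to the constant map $F\equiv[f]$. ∎

## E Absence of Spikes (Proposition 3.6(b))

Write $Z^N=(1-\Pi_N)Z$. Let $\mathfrak s_h(Y)$ be the distance in $\|\cdot\|$ from $Y$ to $\{\|f\|_{\sup}\le h\}$. We will show that $\mathfrak s_h(Z^N)$ is polynomially smaller than $N^{-1/2}$ for a polynomially small $h$.

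Fix a large dyadic $N\le T/(16p)$ and a number $M\in[N^{20\gamma},N^{1/8}]$. Estimates in this appendix hold outside events of probability $O(N^{-\delta})$. By Appendix D and Markov's inequality, we may assume (3.8), together with
$$\|1_{|\xi|\ge N'}Z\|\le N'^{-1/2+\delta}\ \text{ for dyadic }N'\ge N/256,\qquad\|1_{|\xi|\ge N/(4M^2)}Z\|\le MN^{-1/2+\delta},$$
and $\|\Omega^{1/4}Z\|+\|\Omega^{1/4}F(Z)\|\le N^\delta$. Put $\mathcal E_0=N^{-1/2-2\gamma+2\delta}$.

**The scrambler.** Partition $[N,\min(N^{1+4\gamma},T/(2p))]$ into intervals of length comparable to $N/\sqrt M$. On each interval take a smooth bump that equals $\pi/2$ except within $N/M$ of the ends, and give it an independent random sign. Regard the sum as a function of $T\nu$, and extend it to an odd $1/p$-periodic function $\Psi(\nu)$. Put $\sigma=e^{i\Psi}$.

Then $\sigma=1$ for $\varsigma\le N$. The multiplier $\sigma$ is smooth at scale $N/M$ in $\xi$, and its kernel has $\ell^1$ norm at most $CMN^{4\gamma}$. Let $\Theta$ equal $\cos\Psi$ for $\varsigma\le N+N/M$ and $0$ elsewhere. Its kernel has $\ell^1$ norm $O(\log N)$.

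**Step 1: scrambled fields are flat.** We claim that
$$\mathfrak s_{h_0}\big((\sigma-\Theta)Z\big)\le C\mathcal E_0,\qquad h_0=N^{2\gamma+3\delta}M^{-1/4}.\tag{E.1}$$

The part with $\varsigma\ge N^{1+4\gamma}$ has norm $O(\mathcal E_0)$. If $N\le\sqrt K$, replace $Z$ by $\Pi^cZ$, using (3.8). Otherwise $\sqrt p\le N^\delta$. In both cases, Bernstein's inequality on a set of values of $\varsigma$ of measure $\mu$ costs a factor at most $CN^\delta\sqrt\mu$.

The remaining part of $\cos\Psi-\Theta$ lives near the ends of the intervals, on a set of measure $O(N^{1+4\gamma}M^{-1/2})$. It contributes $o(h_0)$ in $\|\cdot\|_{\sup}$.

The part $i\sin\Psi$ gives a Rademacher sum $\sum_j\pm f_j$ of orthogonal fields, with $\sum_j\|f_j(t)\|_{\mathcal H}^2\le CN^{4\delta}M^{-1/2}$ for every $t$. Such sums have sub-Gaussian tails. So the mean square excess over $h_0/2$ is $O(N^{-10})$. This proves (E.1).

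**Step 2: scrambling almost preserves the law of the kernel.** Let $\tau=TM/N$. Let $\chi_1$ be a cutoff, smooth at scale $\tau$, that is supported in the support of $g$ and equals $1$ except within $\tau$ of its ends. The operator $\mathcal A=\chi_1(i\Psi)\chi_1$ is real and antisymmetric. So $a'=s+e^{\mathcal A}g$ has the same law as $a$, and its solution $Z'$ has the same law as $Z$.

Duhamel's formula gives
$$e^{\mathcal A}g-\sigma g=\int_0^1e^{i(1-u)\Psi}(\mathcal A-i\Psi)e^{u\mathcal A}g\,du,\qquad\mathcal A-i\Psi=i\Psi(\chi_1^2-1)+[\chi_1,i\Psi]\chi_1 .$$
For each $u$, the Fourier transform of the integrand at $\nu$ is Gaussian, with variance at most
$$\frac CK\Big(\tau\Psi(\nu)^2+\int|\Psi(\nu')-\Psi(\nu)|^2\,|\hat\chi_1(\nu'-\nu)|^2\,d\nu'\Big).$$
Here $\Psi$ is $C\tau$-Lipschitz, and $|\hat\chi_1(x)|\le C|x|^{-1}(1+\tau|x|)^{-2}$. So the variance is $O(\tau/K)$ everywhere, and it is $O(M^{-5}\tau/K)$ when $\varsigma\le N/2$.

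The same bounds hold for $K^{-1}\partial_\nu$ applied to the transform of $(\mathcal A-i\Psi)e^{u\mathcal A}g$. This is because $|t|\le2K$ on the support of $g$, and $K^{-1}\partial_\nu\Psi$ obeys the same estimates as $\Psi$. By Sobolev's inequality, the bounds also hold for suprema over arcs of length $1/K$.

The term $s-\sigma s$ is covered by (3.1). Since $M^3\le N^{2/5}$, Lemma A.4 applies with $\eta=CN^{-1/2}M^{-1}$. Together with (3.7), it gives
$$\|Z'-\sigma Z\|\le C\|F(\sigma Z)-\sigma F(Z)\|+C\mathcal E_0.\tag{E.2}$$

**Step 3: the nonlinear terms.** If a field $f$ has spectrum in $\varsigma\le CN/M^2$, then the commutator of $\sigma$ with multiplication by $f$ has norm at most $C\|f\|_*/M$. To see this, cut the frequencies into intervals of length $N/M^2$. On each of them and its neighbors, $\sigma$ is constant up to $O(1/M)$.

The operator $\sigma$ fixes $[Z_0]$ and the $[e_i]$, and it commutes with $\mathcal T$. So the affine part of $F$ contributes $O(\mathcal E_0)$ to (E.2).

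Split $\mathcal C(Z-[Z_0])=Y_{\rm lo}+Y_{\rm mid}+Y_{\rm hi}$. Here $Y_{\rm lo}$ contains the blocks up to $N/M^2$, and $Y_{\rm hi}$ contains the blocks from $N/32$ on. For $\sigma Z$, only the last part changes, to $Y'_{\rm hi}$. Also, $\sigma$ fixes $Q(Y_{\rm lo}+Y_{\rm mid})$.

Suppose that $Ch_0\le h\le N^{-3\gamma/2}$. For the blocks up to $N^{1+4\gamma}$, the clipping level is much larger than $h\log N$. The higher blocks have total norm $O(\mathcal E_0)$. So by (E.1) and the bound on the kernel of $\Theta$,
$$\|Y_{\rm hi}-Z^{N/64}\|+\|Y'_{\rm hi}-\sigma Z^{N/64}\|\le C\,\mathfrak s_h(Z^{N/128})+C\mathcal E_0.\tag{E.3}$$

Expanding the cubic gives
$$Q(Y_{\rm lo}+Y_{\rm mid}+Y_{\rm hi})=Q(Y_{\rm lo}+Y_{\rm mid})+\big(\dot Q(Y_{\rm lo})+\tilde Y\big)Y_{\rm hi},$$
where $\dot Q$ is the derivative of $Q$. The same expansion holds for $\sigma Z$, with a field $\tilde Y'$. Both $\tilde Y$ and $\tilde Y'$ satisfy
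$$\|\tilde Y\|_*\le CN^{-3\gamma/4},\qquad\|\tilde Y\|\le CMN^{-1/2+\delta}.\tag{E.4}$$

Multiplication by $\dot Q(Y_{\rm lo})+\tilde Y$ has norm at most $C\kappa$. The commutator bound above applies to $\dot Q(Y_{\rm lo})$. Finally, $(1-\Pi_{2N})\Theta=0$. So (E.1)–(E.3) combine to give
$$\mathfrak s_h\big((Z')^{2N}\big)\le C\kappa\,\mathfrak s_h(Z^{N/128})+C'(\mathcal E_0+\mathcal E_1),\qquad\mathcal E_1=\|\tilde YZ^{N/64}\|+\|\tilde Y'\,\sigma Z^{N/64}\|,\tag{E.5}$$
where $C$ does not depend on $\varrho$ or $\kappa_0$.

**Step 4: two passes.** Since $Z'$ has the law of $Z$, (E.5) is a recursion for tail probabilities. We apply it $\lceil\delta\log_{256}N\rceil$ times, at scales between $cN^{1-\delta}$ and $N$. For small $\kappa$, the initial term is then $O(1/N)$. The exceptional events have total probability $O(N^{-c})$.

In the first pass, take $M$ to be the $\frac18$-th power of the scale. Then (E.4) gives $\mathcal E_1\le CN^{-1/2-3\gamma/4+\delta}$ at scale $N$. The recursion yields
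$$Z^N=f+f',\qquad\|f\|_{\sup}\le N^{-1/40},\qquad\|f'\|\le N^{-1/2-2\gamma/3}.\tag{E.6}$$

In the second pass, take $M$ to be the $20\gamma$-th power of the scale, and insert (E.6) into $\mathcal E_1$. Using the bound on the kernel of $\sigma$,
$$\mathcal E_1\le CN^{-3\gamma/4}N^{-1/2-2\gamma/3}+CM^2N^{4\gamma}N^{-1/2+\delta}N^{-1/40}\le CN^{-1/2-17\gamma/12}.$$
The recursion now yields
$$Z^N=f+f',\qquad\|f\|_{\sup}\le N^{-2\gamma},\qquad\|f'\|\le N^{-1/2-1.4\gamma}.$$

Since $\Delta_NZ=\Delta_NZ^{N/4}$, Bernstein's inequality and (3.9) give
$$\|\Delta_NZ\|_{\sup}\le CN^{-2\gamma}+CN^{\delta-1.4\gamma}+N^{-1/4}\le N^{-4\gamma/3}$$
for every large $N$, outside an event of probability $O(N^{-c})$. These probabilities are summable over dyadic $N$. ∎
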